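# Battery Swapping Assignment with Recirculating Batteries: Optimal Cost with Few Spares

Claude

*Autonomous unpublished manuscript*

*Abstract*— **You, Pang, Chen, Low and Sun proved that electric vehicles (EVs) can be optimally assigned to battery swapping stations in polynomial time. Their model fixes the supply of charged batteries in advance. We extend their theorem to the case where a surrendered battery is recharged at once, in a known time, and is then reused. A polynomial-time algorithm assigns stations and swap slots and, given a few spare batteries, costs no more than the optimum without spares. A station needs no spare if no battery returns within the horizon, which recovers the earlier theorem. It needs one spare if its recharge time is constant, and O(K + log W) spares if its recharge times lie in K bands of width W. These numbers do not depend on the fleet size, the horizon or the magnitude of the recharge times. Unless P = NP, the single spare cannot be avoided, and the order K + log W is the best possible.**

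## I. Introduction

Taxis and other commercial EVs lose revenue while they charge. Battery swapping takes charging off the vehicle, but a station can run out of charged batteries. A fleet operator must therefore weigh the travel cost of each EV against the queues that its assignments create.

You, Pang, Chen, Low and Sun [1] formulate this tradeoff over multiple time slots. They prove that it is polynomial-time solvable by a reduction to bipartite matching. An online version is treated in [2], and a single-slot version with grid constraints in [3]. The reduction needs a list of batteries, with their availability times, that does not depend on the assignment. No such list exists once the horizon exceeds a recharge time, because each swap then creates future supply. This recirculation has been studied for a single station through queueing models [4] and charging schedules [5], [6]. We know of no earlier worst-case guarantee for the assignment problem of [1] with recirculation.

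This paper determines, up to a constant factor, how many spare batteries restore the guarantee of [1]. Specifically, we round a linear program without increasing its cost. Several ingredients are known. Preserving cumulative counts to within one unit is the idea behind the rounding of Shmoys and Tardos [7], and our bounds for bands of width one adapt it. Dropping constraints that involve few fractional variables goes back to Beck and Fiala [8]. Bansal et al. [9] merge constraints to obtain additive error O(log n) for spanning trees on n vertices under laminar cut constraints. Our error does not grow with the instance size. To achieve this, we split each charging interval into a long shared core and short fringes, and constrain fringes only where fractional variables are dense.

Our lower bounds are related to hardness results for interval selection [10] and machine minimization [11]. We borrow the idea of nesting instances from [11]. The closest published additive bound we know is the Ω(log n / log log n) hardness for chain-constrained spanning trees [12].

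Section II gives the model, and Section III presents the algorithm and its analysis. Section IV shows that spare batteries are necessary. Section V concludes.

## II. Problem Formulation

There are I EVs, J stations and time slots 1, …, T. EV i can reach a nonempty set of stations. For each reachable station j we are given:

- a rational cost $\alpha_{ij}\ge 0$;
- an arrival slot $\tau_{ij}\in\{1,\dots,T\}$;
- a recharge time $p_{ij}\in\{1,\dots,T\}$.

If EV i swaps at station j in slot s, its old battery starts charging immediately and can be issued from slot $s+p_{ij}$ on. Thus chargers are not a bottleneck. The value $p_{ij}=T$ represents any battery that cannot return within the horizon.

Let $C_j(t)$ count the batteries, other than those surrendered within the horizon, that are charged at station j by slot t. These nonnegative integers are nondecreasing in t and are listed in the input. We write $[a,b)=\{a,\dots,b-1\}$ and $\langle y\rangle^+=\max\{y,0\}$.

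### A. Decision variables and constraints

An *option* is a triple $v=(i,j,s)$, where EV i can reach station j and $\tau_{ij}\le s\le T+1$. It means that i swaps at j in slot s. The value $s=T+1$ means that i is still waiting when the horizon ends. The cost and the *charging interval* of v are

$$c_v=\alpha_{ij}+s-\tau_{ij},\qquad Q_v=[s,s+p_{ij}).$$

A *schedule* is a binary vector x, indexed by options, with

$$\sum_{v\text{ of EV }i}x_v=1\quad\text{for all } i. \tag{1}$$

The *load* of station j in slot t is the number of surrendered batteries on charge:

$$L_j(x,t)=\sum_{v\text{ at }j:\ t\in Q_v}x_v .$$

Its stock of charged batteries is $C_j(t)-L_j(x,t)$, so we require

$$L_j(x,t)\le C_j(t)\quad\text{for all } j \text{ and } 1\le t\le T. \tag{2}$$

A schedule *uses at most $h_j$ spares* at station j if it satisfies (2) there with $C_j(t)+h_j$ in place of $C_j(t)$.

### B. Station assignment problem with recirculation

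The problem is

$$\mathrm{OPT}=\min\{c^\top x:\ x\text{ binary},\ (1),\ (2)\}. \tag{3}$$

Throughout, OPT is the optimum without spares.

Let $A_j(t)$ and $S_j(t)$ count the arrivals and the swaps at station j up to slot t, with $S_j(t)=0$ for $t\le0$. The waiting cost at j equals $\sum_{t=1}^T(A_j(t)-S_j(t))$. Hence (3) minimizes EV cost plus station congestion, as in [1].

In general the operator chooses swap slots as well as stations. This is unnecessary at a station with a constant recharge time.

***Lemma 1:*** Suppose all recharge times at station j equal p, and fix the EVs assigned to j. Then first-come, first-served (FCFS) service maximizes $S_j(t)$ for all t simultaneously.

*Proof:* Here $L_j(x,t)=S_j(t)-S_j(t-p)$. Every feasible schedule therefore satisfies

$$S_j(t)\le\min\{A_j(t),\ C_j(t)+S_j(t-p)\}. \tag{4}$$

FCFS serves EVs until either the queue or the stock is empty, so it satisfies (4) with equality. By induction on t, it dominates every sequence that satisfies (4). ∎

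Call station j *open-loop* if $p_{ij}=T$ for all i.

*Remark 1:* The problem of [1] is the case of (3) in which every station is open-loop. Represent each previously assigned, unserved EV as an EV with one reachable station and $\alpha_{ij}=0$. Its arrival slot is 1 if it is already waiting. The station state of [1] is then $n_j(t)=C_j(t)-A_j(t)$. By Lemma 1, the least waiting cost at j is $\sum_t\langle-n_j(t)\rangle^+$, which is the congestion term of [1].

## III. Polynomial-Time Solution

A *band of width W* is a set of W consecutive positive integers. A station has *type (K, W)* if its recharge times lie in a union of K bands of width W. We may assume $K,W\le T$. For each W, a cover with the fewest bands can be found greedily. Fix any valid type $(K_j,W_j)$ for each station j, taking (1, 1) for open-loop stations.

***Theorem 1:*** A deterministic polynomial-time algorithm computes a schedule of cost at most OPT that uses at most $h_j$ spares at every station j, where

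$$h_j=\begin{cases}0, & j\text{ is open-loop},\\ 2K_j-1, & j\text{ is not open-loop and }W_j=1,\\ 11K_j+15\lceil\log_2W_j\rceil+29, & W_j\ge2.\end{cases}$$

By Remark 1, the first case contains Theorem 1 of [1]. The proof has three steps. Section III-A decomposes the load, Section III-B rounds a fractional optimum, and Section III-C bounds the resulting change in load.

### A. Decomposition into cores and fringes

Fix a station of type (K, W) and suppress its index. Write its bands as $[p_k,p_k+W)$ for $k=1,\dots,K$. Attach each option to one band that contains its recharge time.

For $q\ge0$, the *cell* (k, q) consists of the options of band k with $qW<s\le(q+1)W$. Define the *prefix sums*

$$X_k(x,q)=\sum_{q'<q}\ \sum_{v\in\text{cell }(k,q')}x_v,\qquad 0\le q\le\lceil (T+1)/W\rceil .$$

The *core* of cell (k, q) is

$$H_{kq}=[(q+1)W,\ qW+1+p_k),$$

which is empty if $p_k<W$. Every option v of the cell satisfies $H_{kq}\subseteq Q_v$. Its *fringe* is $F_v=Q_v\setminus H_{kq}$.

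***Lemma 2:***

1) Each fringe consists of at most two disjoint intervals, called *pieces*, each of length less than 2W. If W = 1, all fringes are empty.

2) For each t, the options with $t\in F_v$ belong to at most 3K cells.

3) For each t there are indices $a_k\le b_k$, independent of x, such that

$$L(x,t)=\sum_{k=1}^K\big(X_k(x,b_k)-X_k(x,a_k)\big)+\sum_{v:\ t\in F_v}x_v. \tag{5}$$

*Proof:* Let v lie in cell (k, q), and suppose first that $p_k\ge W$. The part of $Q_v$ before the core lies in $[qW+1,(q+1)W)$, which has length W − 1. The part after the core lies in $[qW+1+p_k,\ qW+p_k+2W-1)$, which has length 2W − 2. A given t lies in the first range for at most one q, and in the second for at most two. Both ranges are empty if W = 1.

If $p_k<W$, then $W\ge2$ and $F_v=Q_v$ has length at most 2W − 2. It lies in $[qW+1,(q+3)W)$, which contains t for at most three values of q. This proves 1) and 2).

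Finally, $t\in H_{kq}$ if and only if $(q+1)W\le t\le qW+p_k$. These values of q are consecutive, which gives 3). ∎

### B. Rounding algorithm

Let $x\ge0$ satisfy (1). An option is *live* if $0<x_v<1$. A cell is *crowded* if it has at least four live options. A live option in a crowded cell is *active*, and so are its pieces.

**Groups.** For each station and band, cut the sequence of cells just before cell q whenever $X_k(x,q)$ is an integer. There is always a cut at q = 0.

- The live options between two consecutive cuts, if there are any, form a *closed group*.
- The live options after the last cut, if there are any, form an *open group*.

The values in a closed group have an integral sum, so it has at least two options.

**Guards.** At a station of type (K, W), put $\ell=\lceil\log_2W\rceil+1$. Every piece has length less than $2^\ell$. The *endpoints* of a piece $[a,b)$ are a and b. Let $E(a,b)$ count, with multiplicity, the endpoints of active pieces at this station that lie in $(a,b]$.

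The *level* of an integer $t\ge0$ is the largest $r\le\ell$ such that $2^r$ divides t. We call t *guarded* at this station if either

- t has level $\ell$ and lies in at least 16 active pieces, or
- t has level $r<\ell$, and both $E(t-2^r,t)\ge16$ and $E(t,t+2^r)\ge16$.

***Lemma 3:*** A station with n active options has at most n/4 guarded integers.

*Proof:* Consider a block $(a,a+2^r]$, where $r\le\ell$ and $a\ge0$ is a multiple of $2^r$. Suppose it contains E endpoints. We claim that at most $\langle E/16-1\rangle^+$ integers strictly between a and $a+2^r$ are guarded.

This is trivial for r = 0. For $r\ge1$, let the two halves contain $E_1$ and $E_2$ endpoints. If both numbers are at least 16, induction bounds the count by

$$(E_1/16-1)+(E_2/16-1)+1=E/16-1.$$

Otherwise the midpoint is unguarded and one half has no guarded interior point. The claim then follows from the other half.

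Now let $r=\ell$. If $a+2^\ell$ is guarded, at least 16 active pieces contain it. Their left endpoints lie in the block, so $E\ge16$. In either case the whole block has at most E/16 guarded integers. These blocks partition the positive integers, and 0 is unguarded. There are at most 4n endpoints in total, and the lemma follows. ∎

***Lemma 4:*** If some option is live, there is a nonzero vector d, supported on the live options, whose entries sum to zero over each of the following sets:

(a) the live options of any one EV;

(b) any closed group;

(c) the active options v at station j with $t\in F_v$, for any j and any t guarded at j.

*Proof:* Let N be the number of live options. By (1), an EV with a live option has at least two. So (a) gives at most N/2 nontrivial equations.

To count (b) and (c), charge 1 to each closed group and 1/4 to each active option. By Lemma 3, the total charge is at least the number of these equations. Consider a group of size n.

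- If it is closed and has no active option, its charge is $1\le n/2$.
- If it is closed and has an active option, it contains all live options of a crowded cell. Then $n\ge4$, and its charge is at most $1+n/4\le n/2$.
- If it is open, its charge is at most $n/4<n/2$.

Hence there are at most N equations in N unknowns, and fewer than N if an open group exists. If there is no open group, the sets in (a) and the sets in (b) each partition the live options. The two families of equations then have the same sum, so they are linearly dependent. In both cases the rank is less than N. ∎

**Algorithm 1: Assignment with spare batteries**

1. Compute an optimal solution $x^0$ of the linear program $\min\{c^\top x: x\ge0,\ (1),\ (2)\}$. Set $x\leftarrow x^0$.
2. While some option is live:
   - Compute the groups, the guards and a vector d as in Lemma 4. Choose its sign so that $c^\top d\le0$.
   - Set $x\leftarrow x+\lambda d$, where $\lambda>0$ is the least value at which a live option or a currently nonintegral prefix sum becomes an integer.
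3. Return x.

The linear program is feasible, since every EV may choose $s=T+1$. Its value is at most OPT. Each iteration preserves (1) and $0\le x\le1$, and does not increase the cost.

Integral coordinates never change. By (b), integral prefix sums never change either. Each iteration makes at least one more of these polynomially many quantities integral. The algorithm therefore stops after polynomially many iterations, with a schedule $\hat x$ of cost at most OPT. No prefix sum ever crosses an integer, so

$$\lfloor X_k(x^0,q)\rfloor\le X_k(\hat x,q)\le\lceil X_k(x^0,q)\rceil. \tag{6}$$

The equations of Lemma 4 have 0/1 coefficients, so Gaussian elimination gives an integral d of polynomial bit length. One iteration multiplies a common denominator of x by the absolute value of a sum of entries of d. All bit lengths thus stay polynomial, and so does the running time.

### C. Bounding the number of spares

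Fix a station of type (K, W). By (6), each prefix sum changes by less than 1. The first sum in (5) therefore changes by less than 2K.

If the station is open-loop, then $L(x,t)=X_1(x,t)$ for $1\le t\le T$. Since C(t) is an integer, (6) gives $L(\hat x,t)\le C(t)$.

If W = 1, there are no fringes. Then $L(\hat x,t)<C(t)+2K$, and by integrality 2K − 1 spares suffice.

It remains to treat $W\ge2$. Let $x^0,x^1,\dots,x^M=\hat x$ be the iterates, and let $\mathcal A^m$ be the set of options at this station that are active in $x^m$. These sets shrink as m grows, and $\mathcal A^M=\emptyset$. Let $y_v$ be the value of option v in the first iterate in which it is not active. Define

$$\Psi(m,t)=\sum_{v\in\mathcal A^m:\ t\in F_v}(y_v-x^m_v).$$

Each term has absolute value at most 1.

***Lemma 5:*** If $t\ge0$ has level r, then $|\Psi(m,t)|\le15(\ell-r+1)$ for every m.

*Proof:* For $v\in\mathcal A^m\setminus\mathcal A^{m+1}$ we have $y_v=x_v^{m+1}$. Therefore

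$$\Psi(m,t)-\Psi(m+1,t)=\sum_{v\in\mathcal A^m:\ t\in F_v}(x_v^{m+1}-x_v^m).$$

By (c), this vanishes if t is guarded in $x^m$. Nothing is guarded in $x^M$. By increasing m, we may thus assume that t is unguarded in $x^m$.

We use downward induction on r. If $r=\ell$, at most 15 active pieces contain t, so $|\Psi(m,t)|\le15$.

Let $r<\ell$. For some $t'\in\{t-2^r,t+2^r\}$, at most 15 endpoints of active pieces lie in $(\min\{t,t'\},\max\{t,t'\}]$. Any piece that contains exactly one of t and t′ has an endpoint there. Hence $|\Psi(m,t)-\Psi(m,t')|\le15$. The integer t′ is nonnegative and has level at least r + 1, so the induction hypothesis completes the proof. ∎

The change in the second sum of (5) is

$$\sum_{v:\ t\in F_v}(\hat x_v-x^0_v)=\Psi(0,t)+\sum_{v:\ t\in F_v}(\hat x_v-y_v). \tag{7}$$

Suppose $\hat x_v\ne y_v$. Then v is live but not active in some iterate, so its cell is not crowded in that iterate. It follows that v is live in the first iterate in which its cell is not crowded. Each cell has at most three such options. By Lemma 2, the last sum in (7) has at most 9K nonzero terms, each at most 1.

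Combining (5), (7) and Lemma 5 gives

$$L(\hat x,t)<C(t)+2K+15(\ell+1)+9K=C(t)+11K+15\lceil\log_2W\rceil+30.$$

Both sides are integers. This completes the proof of Theorem 1. ∎

*Remark 2:* The proof uses only the linearity of the objective. Theorem 1 therefore holds for arbitrary rational option costs, including EV-specific waiting penalties and time-of-use electricity prices.

### D. Two special cases

With constant recharge times the operator only has to announce stations. The same assignment also has a guarantee when no spares are available.

***Corollary 1:*** Suppose each station j has a constant recharge time $p_j$ and operates FCFS. Run Algorithm 1 with type (1, 1) at all stations. The resulting station assignment costs

1) at most OPT, if each station with $p_j<T$ has one spare;

2) at most $\mathrm{OPT}+\sum_j(T-p_j)$, if there are no spares.

*Proof:* Part 1) follows from Theorem 1 and Lemma 1, applied with the enlarged stock.

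For 2), fix a station. Write $S^0(t)=X_1(x^0,t)$ and $\hat S(t)=X_1(\hat x,t)$, both zero for $t\le0$. Let S(t) count the FCFS swaps without spares. By (6), $\lfloor S^0(t)\rfloor\le\hat S(t)\le A(t)$. By (2), $\lfloor S^0(t)\rfloor\le C(t)+\lfloor S^0(t-p)\rfloor$. So $\lfloor S^0\rfloor$ satisfies (4), and

$$S(t)\ge\lfloor S^0(t)\rfloor\ge\hat S(t)-1 .$$

For $t\le p$ we also have $\hat S(t)\le\lceil S^0(t)\rceil\le C(t)$, whence $S(t)=\min\{A(t),C(t)\}\ge\hat S(t)$. The FCFS queue thus exceeds that of $\hat x$ by at most one EV, and only in the last T − p slots. ∎

For the original problem, the algorithm of [1] takes time $O(N^4)$ on a graph with $N\ge IJ$ vertices on each side. A standard time-expanded network makes recent flow algorithms applicable. On a network of size n with polynomially bounded integer data, an integral minimum-cost flow can be found in deterministic time $n^{1+o(1)}$ [13]. The preprint [14, Theorem 2.1] gives expected time $n\log^{O(1)}n$.

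***Proposition 1:*** Suppose all stations are open-loop. Let n be JT plus the number of reachable EV–station pairs. Suppose the $\alpha_{ij}$ are polynomially bounded in n and have a polynomially bounded common denominator. Then (3) is solvable exactly within either of these time bounds.

*Proof:* Create a node of supply 1 for each EV, a node (j, t) for each station and slot, and a sink of demand I. Identify every (j, T + 1) with the sink, and put $C_j(0)=0$. Add the following arcs, of capacity I unless stated otherwise:

- $i\to(j,\tau_{ij})$, of cost $\alpha_{ij}$;
- $(j,t)\to(j,t+1)$, of cost 1, for $t\le T$;
- $(j,t+1)\to(j,t)$, of cost 0, for $t<T$;
- a battery arc from (j, t) to the sink, of cost 0 and capacity $\min\{I,C_j(t)-C_j(t-1)\}$.

An integral flow defines an assignment. The nodes (j, 1), …, (j, t) receive $A_j(t)$ units from EVs and send at most $C_j(t)$ units along battery arcs. So the arc $(j,t)\to(j,t+1)$ carries at least $\langle A_j(t)-C_j(t)\rangle^+$ units. The flow therefore costs at least as much as its assignment under FCFS.

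Conversely, take any assignment. At each station, route the k-th arrival to the arc of the k-th battery, or forward to (j, T + 1) if there is no such battery. Each EV pays its $\alpha_{ij}$ plus its FCFS waiting time. Hence the two optima agree. The network has size O(n), and its costs can be scaled to polynomially bounded integers. ∎

## IV. Hardness Results

For an integer $h\ge0$, let GAP(h) be the following promise problem. Given an instance with all $\alpha_{ij}=0$, distinguish between two cases:

- OPT = 0;
- every schedule that uses at most h spares at each station has positive cost.

***Theorem 2:*** GAP(h) is NP-hard in each of the following settings:

1) h = 0, T = 3, and every station has one battery and constant recharge time 2;

2) h = K − 1 and every station has type (K, 1), for any fixed $K\ge1$;

3) every station has type $(1,2^{24h+3})$, for any fixed $h\ge0$.

Consider a polynomial-time algorithm for stations of type (K, W) that uses h spares per station and costs at most some finite multiple of OPT. It solves GAP(h′) for every $h'\ge h$. Unless P = NP, we must have $h\ge K$ and $h>(\log_2W-3)/24$. Theorem 1 is thus tight up to an absolute constant for every pair (K, W), and exactly tight for K = W = 1. Part 1) shows that exact solvability already fails when the horizon exceeds the recharge time by one slot.

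We reduce from satisfiability with at most three distinct variables per clause and at most three occurrences per variable, which is NP-complete [15]. After repeatedly eliminating pure literals, each variable has one literal that occurs once, while the opposite literal occurs once or twice. Let n be the number of variables.

In a zero-cost schedule every EV swaps on arrival. We therefore describe an EV by one interval $[\tau_{ij},\tau_{ij}+p_{ij})$ for each reachable station. A zero-cost schedule is a *choice* of one interval per EV. All $C_j(t)$ below are constant in t.

### A. One recharge time

Create a station with one battery for each variable, and an EV for each clause. The EV can reach the stations of its variables. At each station, give the interval {2, 3} to the clause of a literal that occurs once. Give {1, 2} and, if needed, {3, 4} to the clauses of the opposite literal.

Two intervals at a station meet exactly when they represent opposite literals, and they then meet in slot 2 or 3. So a choice with all loads at most 1 exists if and only if the formula is satisfiable. Taking T = 3 proves 1).

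### B. Several recharge times

Each variable shares a clause with at most six others. Color the variables greedily with seven colors so that the variables of each clause have different colors. Take seven *tracks* of 4n slots each. Move the intervals of variable u from Section IV-A to slots 4u − 3, …, 4u of the track of its color. Call the result the *base instance*.

Each EV has at most one interval on each track. If the formula is satisfiable, some choice has all loads at most 1. Otherwise every choice has load at least 2 somewhere.

A *point* is a pair of a station and a slot. We construct instances $G_k$ with at most k interval lengths and the following properties:

- If the formula is satisfiable, some choice has load at most k at every point.
- Otherwise, every choice has load at least 2k at some point.

Let $G_0$ have one station, one slot and no EVs. Suppose $G_k$ has $N_k$ points. Take seven copies of $G_k$ on disjoint stations. Divide every slot into $N_k^7$ segments of 4n new slots, and stretch all intervals accordingly. Index the segments by the 7-tuples that consist of one old point from each copy. For each tuple, add a base instance whose seven tracks are the segments indexed by that tuple inside its seven points. This is $G_{k+1}$. It has at most k + 1 lengths, and each EV has at most one interval per station.

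Different added base instances occupy disjoint points. If the formula is satisfiable, they can be scheduled so that every load rises by at most 1.

If the formula is unsatisfiable, fix any choice. Each copy has an old point that receives load at least 2k from that copy's own EVs. The base instance indexed by these seven points adds at least 2 somewhere inside one of them. This completes the induction.

We have $N_{k+1}=28nN_k^8$, so $G_K$ has polynomial size for fixed K. Give each station K batteries. A satisfiable formula gives OPT = 0. For an unsatisfiable formula, every zero-cost schedule needs at least K spares at some station. This proves 2).

### C. One wide band

Put $b=6h+1$, $D=4b-1=24h+3$ and $T=2^D$. Every station will trivially have type (1, T).

Identify the slots with the strings $z\in\{0,1\}^D$ in lexicographic order. The slots with prefix w form an interval, denoted [w]. For $\sigma\in\{0,1\}$, let $|z|_\sigma$ be the number of digits of z equal to σ.

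Write (u, σ) for the literal asserting that variable u has value σ. For each literal, create a station $R_{u\sigma}$ with D batteries and a station $U_{u\sigma}$ with 2b batteries. There are four kinds of EVs.

- For each u and each string w shorter than D, one *tree EV* chooses between [w0] at $R_{u0}$ and [w1] at $R_{u1}$.
- For each u, σ and z, there are $D-|z|_\sigma$ *filler EVs* whose only interval is {z} at $R_{u\sigma}$.
- For each u, σ and z with $|z|_\sigma\ge2b$, there are 2b *probe EVs* that choose between {z} at $R_{u\sigma}$ and {z} at $U_{u\sigma}$.
- For each clause there are b *clause EVs*. They can occupy the whole horizon at $U_{u\sigma}$ for any literal (u, σ) of the clause.

For fixed h the instance has polynomial size. Note that exactly $|z|_\sigma$ tree EVs have an interval at $R_{u\sigma}$ that contains z.

**A satisfying assignment gives OPT = 0.** Let u have value σ. Send all tree EVs of u to $R_{u,1-\sigma}$. Together with the fillers, they load that station to exactly D. Send the probes of (u, 1 − σ) to $U_{u,1-\sigma}$, where they create load at most 2b.

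Keep the probes of (u, σ) at $R_{u\sigma}$. In a slot z with probes, the load there is $D-|z|_\sigma+2b\le D$. In other slots it is at most D.

Finally, send the EVs of each clause to the station U of one of its true literals. That station holds no probes, and a literal occurs at most twice, so its load is at most 2b.

**A choice with h spares gives a satisfying assignment.** Fix a variable u and construct a string z digit by digit. After the prefix w, append σ if the tree EV of (u, w) went to $R_{u\sigma}$. Then, for each σ, exactly $|z|_\sigma$ tree EVs occupy slot z at $R_{u\sigma}$. With the fillers, they create load D there.

Since $D=4b-1$, some σ has $|z|_\sigma\ge2b$. At most h of the probes of (u, σ, z) fit at $R_{u\sigma}$, so at least 2b − h of them occupy slot z at $U_{u\sigma}$. That station has 2b + h batteries including spares. It therefore serves at most 2h clause EVs. Give u the value 1 − σ.

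Do this for every variable. The station U of every false literal then serves at most 2h clause EVs. Each clause has 6h + 1 EVs and at most three literals, so it contains a true literal. This proves 3) and completes the proof of Theorem 2. ∎

## V. Conclusion

We have extended the polynomial-time guarantee of [1] to stations that recharge and reuse batteries, assuming known recharge times and immediate charging. One spare per station attains the optimal cost when recharge times are constant, even under FCFS. When the operator also assigns swap slots, O(K + log W) spares suffice for K bands of width W. Unless P = NP, the first bound is exact and the second is tight up to a constant factor. For K ≥ 2 distinct recharge times, the exact threshold between K and 2K − 1 remains open.
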